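# The Depth at Which Iterative Constructions Become Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

An iterative construction builds a circuit level by level from small random AND/OR trees. Papadimitriou, Petti and Vempala showed that three-leaf trees realize any threshold $t$ with linear convergence. Quadratic convergence, which permits a union bound over all inputs at logarithmic depth, needs trees with $\Omega(1/\sqrt t)$ leaves. We ask at what depth the circuit actually becomes correct on all inputs at once, and find that quadratic convergence is unnecessary. Every linearly convergent construction of width at least a constant times $n^3$ has a sharp threshold at depth $\kappa\ln n$. Below it the output almost always errs on some input, and above it the output almost always errs on none. The constant $\kappa$ is determined by the slope at the fixed point and the growth rate of the smallest certificates. For the three-leaf construction, $\kappa\sim t^{-1}\log_4(1/t)$ as $t\to0$. Among constructions with at most $d$ leaves, $3\le d\le 1/\sqrt t$, the best value is $\Theta(\log d/(d^2t))$. Thus thresholds near the boundary do not require large primitives, and we determine what small primitives cost in depth.

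## 1 Introduction

**Iterative computation.** Papadimitriou, Petti and Vempala (2016) proposed a model of cortical computation in which each new item is a small random AND/OR tree of earlier items. They proved that two trees with three leaves suffice to realize any threshold. On a fixed input, the error probability of this construction falls exponentially with the depth. To be correct on all $2^n$ inputs by a union bound, it therefore needs order $n$ levels.

For logarithmic depth they turn to quadratic convergence, where the error falls doubly exponentially. They prove that this requires large trees when the threshold is near $0$ or $1$, and large trees are less plausible neurally. But the union bound is only a sufficient condition, which leaves a basic question:

*At what depth does an iterative construction become correct on every input, and does this depend on quadratic convergence at all?*

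**Amplification and random formulas.** Amplification goes back to Moore and Shannon (1956). Valiant (1984) used it to obtain monotone majority formulas of size $O(n^{5.3})$; see also Goldreich (2020). Hoory, Magen and Pitassi (2006) obtained layered circuits of size $O(n^3)$. Brodsky and Pippenger (2005) proved logarithmic depth bounds for a general monotone connective with an interior fixed point. All of these amplification arguments drive the error on each input below $2^{-n}$. Boppana (1989) and Dubiner and Zwick (1997) bound the size that such amplification requires. Their results do not say whether a shallower random formula actually makes a mistake.

The smallest certificate of a random AND/OR tree is a shortest path in a random series-parallel graph. For single AND and OR gates, this distance was studied by Hambly and Jordan (2004), Auffinger and Cable (2017), and Chen, Derrida, Duquesne and Shi (2026). Ding, He, Liang and Zheng (2026) proved a law of large numbers for its logarithm. Khristoforov, Kleptsyn and Triestino (2016) treat fixed hierarchical graphs with random lengths. We need a law of large numbers for mixtures with an interior fixed point, and prove one in Section 2.

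**Our work.** We locate the depth of exactness to first order for every linearly convergent construction. Slow convergence turns out to be an effect of averaging. The average error is dominated by rare circuits with a defect near the output, while a typical circuit converges doubly exponentially.

We borrow several ideas. The submultiplicativity of mean distance is from Chen et al. (2026). Our counting of certificates follows path counting in first-passage percolation (Kesten, 1986). The two-copy argument in Lemma 2.3 is related to the endogeny test of Aldous and Bandyopadhyay (2005). Shattering as a source of uniform deviations is due to Vapnik and Chervonenkis (1971).

### 1.1 Iterative constructions

Let $C$ be a distribution on finitely many AND/OR trees, each with at most $d$ leaves.

> **IterativeTree($L,m,C$).** Level $0$ holds the $n$ input bits. For $\ell=1,\dots,L$, each of the $m$ items on level $\ell$ independently draws a tree from $C$ and wires every leaf to an independent uniform item of level $\ell-1$.

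The *output* is the first item on level $L$. The *cone* of an item is the subcircuit beneath it. For fixed $n$ and $L$, letting $m\to\infty$ gives the top-down random formula, so our theorems also hold for infinite width.

Let $f(p)$ be the probability that a tree drawn from $C$ is on when its leaves are independently on with probability $p$. Write $f^{(j)}$ for the $j$th iterate of $f$.

**Definition 1.1.** For $0<t<1$, we call $C$ a *$t$-construction* if $f(p)<p$ on $(0,t)$, $f(p)>p$ on $(t,1)$, and
$$f'(0)<1,\qquad f'(1)<1,\qquad \lambda:=f'(t)>1.$$

These conditions give linear convergence to the threshold $t$. Quadratic convergence is the special case $f'(0)=f'(1)=0$.

An input $x$ is *negative* if $|x|\le tn-\frac12$ and *positive* if $|x|\ge tn+\frac12$. At most one Hamming weight is neither, and none is when $t=\frac12$ and $n$ is odd. An item is *exact* if it fires on every positive input and on no negative input. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, with $C$ fixed.

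The *complement* $C^*$ exchanges AND and OR. It is a $(1-t)$-construction with the same $\lambda$. Missed positive inputs for $C$ correspond to accepted negative inputs for $C^*$.

### 1.2 Results

Let $F_0$ be a single leaf, and obtain $F_{\ell+1}$ from $F_\ell$ by replacing each leaf with an independent tree from $C$. A *minterm* is a minimal set of leaves that turns the root on. Let $N_\ell$ be the smallest size of a minterm of $F_\ell$.

**Definition 1.2.** The *minterm exponent* and the *depth constant* of $C$ are
$$\gamma(C)=\lim_{\ell\to\infty}\frac{\ln \mathsf E N_\ell}{\ell},\qquad 
\kappa(C)=\frac1{\ln\lambda}+\frac1{\min\{\gamma(C),\gamma(C^*)\}}.$$

**Theorem 1.3.** *Let $C$ be a $t$-construction. Then $\kappa(C)<\infty$. Suppose that $m\ge 64n^3/(\lambda-1)^2$ and $L/\ln n\to\alpha\in(0,\infty)$. Then*
$$\Pr(\text{the output is exact})\longrightarrow
\begin{cases}1&\text{if }\alpha>\kappa(C),\\ 0&\text{if }\alpha<\kappa(C).\end{cases}$$

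The lower bound appears to be new even for Valiant's tree $(x_1\vee x_2)\wedge(x_3\vee x_4)$. There $\lambda=6-2\sqrt5$ and both exponents equal $\ln2$. So his random formula becomes exact at size $n^{5.27\ldots+o(1)}$ and no earlier. The proof of Theorem 1.3 uses only that the primitives are nonconstant monotone functions.

The three-leaf construction $R_t$ of Papadimitriou et al. chooses $(x_1\vee x_2)\wedge x_3$ with probability $t$, and $(x_1\wedge x_2)\vee x_3$ otherwise.

**Theorem 1.4.** *For every $t\in(0,1)$, the construction $R_t$ becomes exact at depth $O(\log n)$. Moreover $\kappa(R_{1/2})<11$, and*
$$\kappa(R_t)=(1+o(1))\,\frac{\log_4(1/t)}{t}\qquad\text{as }t\to0.$$

No union bound on the average error can prove this. For $R_t$ we have $f^{(L)}(p)\ge(1-t)^Lp$. At infinite width and logarithmic depth, the *expected* number of misclassified inputs is therefore exponentially large. Yet with high probability there are none.

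The next theorem gives the optimal trade-off between primitive size and depth.

**Theorem 1.5.** *Let $s=\min\{t,1-t\}$ and $3\le d\le s^{-1/2}$. Every $t$-construction on trees with at most $d$ leaves satisfies*
$$\kappa(C)\ge\frac{\ln d}{9d^2s}.$$
*Some such construction has $\kappa(C)=O\big(\ln d/(d^2s)\big)$, with an absolute implied constant.*

With about $2s^{-1/2}$ leaves, quadratic convergence becomes available and $\kappa=O(1)$ (Remark 4.3). So the final doubling of the tree size saves a factor of order $\log(1/s)$ in depth, independently of $n$. We also show that the polynomial $f$ does not determine $\kappa$, even up to a constant factor (Example 4.2).

Section 2 studies minterms. Section 3 proves Theorem 1.3, and Section 4 proves Theorems 1.4 and 1.5. Section 5 applies the results to learning, and Section 6 lists open questions.

## 2 Minterms of AND/OR trees

Fix a $t$-construction $C$. Write $\gamma=\gamma(C)$, $a=f'(0)$ and $P_\ell(z)=\Pr(N_\ell\le z)$.

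The number $a$ is the expected number of one-leaf minterms of a tree from $C$. Likewise, $f'(1)$ is the expected number of leaves that turn the root off by themselves. In general $f'(p)$ is the expected number of pivotal leaves, by Russo's formula.

The tree $F_{j+\ell}$ is $F_j$ with its leaves replaced by independent copies of $F_\ell$. If $N^{(i)}$ is the smallest minterm size in the copy at leaf $i$, then
$$N_{j+\ell}=\min_{M}\sum_{i\in M}N^{(i)},$$
where $M$ ranges over the minterms of $F_j$. Hence $N_\ell\le N_{\ell+1}$ and $\mathsf EN_{j+\ell}\le\mathsf EN_j\,\mathsf EN_\ell$. By Fekete's lemma, $\gamma$ exists and $\mathsf EN_\ell\ge e^{\gamma\ell}$.

Let $Z$ be the value of $F_j$ when leaf $i$ is on exactly if $N^{(i)}\le z$. Then
$$\{N_{j+\ell}\le z\}\subseteq\{Z=1\}\subseteq\{N_{j+\ell}\le d^jz\},\qquad \Pr(Z=1)=f^{(j)}(P_\ell(z)).\tag{1}$$

Let $G(v)=\mathsf E\sum_Mv^{|M|}$, summed over the minterms of a tree from $C$. Then $f\le G$ and $G(v)=av+O(v^2)$. Fix $\rho,u\in(0,1)$ such that $G(v)<\rho v$ for $0<v\le u$. In particular $u<t$. By composition,
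$$\mathsf E\sum_{M\text{ minterm of }F_\ell}v^{|M|}=G^{(\ell)}(v)\le\rho^\ell v\qquad(0\le v\le u).\tag{2}$$

We first bound $\gamma$ from below. Let $h(p)\le ap$ be the probability that some one-leaf minterm is on, when leaves are independently on with probability $p$. Give each tree a list of pairs of leaves such that every larger minterm contains a listed pair. Let $b$ bound the expected length of the list. We can always take $b=d^2/2$.

**Lemma 2.1.** *Let $\theta\ge1$ be an integer and let $0<c<1$. Suppose that*
$$h(\min\{U,1\})+bU^2\Big/\binom{2\theta}{\theta}\le cU\qquad\text{for }0\le U\le1/c.\tag{3}$$
*Then $P_\ell(z)\le c^\ell z^\theta$ for all $\ell$ and $z\ge 0$, and $\gamma\ge\theta^{-1}\ln(1/c)$. Condition (3) holds whenever*
$$a+b\Big/\left(c\binom{2\theta}\theta\right)\le c.\tag{4}$$
*In particular, $\gamma>0$.*

**Proof.** The bound on $P_0$ is clear. Assume the bound for $\ell$, and put $U=c^\ell z^\theta$. For independent copies $N,N'$ of $N_\ell$,
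$$\Pr(N+N'\le z)\le c^\ell\,\mathsf E(z-N)_+^\theta
=c^\ell\int_0^z\theta(z-y)^{\theta-1}P_\ell(y)\,dy
\le U^2\Big/\binom{2\theta}\theta .$$
If $N_{\ell+1}\le z$, then a one-leaf minterm or a listed pair of the top tree has total at most $z$. So $P_{\ell+1}(z)$ is at most the left side of (3). This gives $P_{\ell+1}(z)\le cU$ for $U\le1/c$, and the bound is trivial for larger $U$.

It follows that $\mathsf EN_\ell\ge\frac12(c^{-\ell}/2)^{1/\theta}$, which bounds $\gamma$. Since $h(p)\le ap$, (4) implies (3). Finally, (4) holds for any $c\in(a,1)$ once $\theta$ is large. ∎

The next lemma says that disagreements persist near the threshold.

**Lemma 2.2.** *There is $\eta>0$ such that the following holds for all sufficiently small $\delta>0$. Give the leaves of a tree from $C$ independent copies of a pair of bits $(\xi,\xi')$, with $|\mathsf E\xi-t|\le\eta$ and $\Pr(\xi\ne\xi')\ge\delta$. Then the two values at the root differ with probability at least $(1+\eta)\delta$.*

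**Proof.** Choose $\eta$ so that $f'\ge1+2\eta$ on $[t-\eta,t+\eta]$. Put $D=\Pr(\xi\ne\xi')$.

The root values differ if exactly one leaf has unequal bits and that leaf is pivotal. This has probability at least $D(f'(\mathsf E\xi)-d^2D)$, which suffices when $D\le\eta/d^2$.

They also differ if all leaves carry the same unequal pair. When $D>\eta/d^2$, this has probability at least $(\eta/2d^2)^d$, which suffices for small $\delta$. ∎

**Lemma 2.3.** *As $\ell\to\infty$, $\ell^{-1}\ln N_\ell\to\gamma$ in probability.*

**Proof.** Markov's inequality gives the upper bound. Let
$$\gamma'=\sup\{\beta:P_\ell(e^{\beta\ell})\to0\}\ge0,$$
and suppose that $\gamma'<\gamma$. We show that $P_\ell(e^{\beta\ell})\to t$ for all $\beta\in(\gamma',\gamma)$, and then derive a contradiction.

*Claim 1: if $\beta<\gamma$, then $\limsup P_\ell(e^{\beta\ell})\le t$.* Decompose $F_{\ell+1}$ at its top tree. For any $z\ge0$,
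$$N_{\ell+1}\le dz+\sum_i(N^{(i)}-z)_+I_i .$$
Here $I_i$ indicates that leaf $i$ turns the root off by itself, or that some other leaf $i'$ has $N^{(i')}>z$. Indeed, a single large leaf can be avoided unless it lies in every minterm.

Choose $\delta>0$ with $d\delta+f'(1)+d^2\delta<1$, and put $z=\delta\,\mathsf EN_\ell$. If $\Pr(N_\ell>z)\le\delta$, taking expectations gives $\mathsf EN_{\ell+1}<\mathsf EN_\ell$, which is impossible. Thus $P_\ell(\delta e^{\gamma\ell})<1-\delta$ for every $\ell$.

Now suppose that $P_\ell(e^{\beta\ell})\ge t+\varepsilon$ infinitely often. Choose $j$ with $f^{(j)}(t+\varepsilon)>1-\delta$. By (1), $P_{\ell+j}(d^je^{\beta\ell})>1-\delta$ infinitely often, a contradiction.

*Claim 2: if $\beta>\gamma'$, then $\liminf P_\ell(e^{\beta\ell})\ge t$.* Suppose not. Fix $\beta'\in(\gamma',\beta)$ and $\delta>0$ with $2\sqrt\delta\le u$. Iterates of $f$ starting below $t$ tend to $0$, so (1) gives a $K$ with $P_K(2e^{\beta'K})\le\delta$.

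Call a leaf of $F_{iK}$ *bad* if the copy of $F_K$ replacing it has a minterm of size at most $2e^{\beta'K}$. A given set $M$ of leaves is at least half bad with probability at most $(2\sqrt\delta)^{|M|}$. By (2), except with probability $2\sqrt\delta/(1-\rho)$, no minterm of any $F_{iK}$ is at least half bad.

In that case $N_{(i+1)K}\ge e^{\beta'K}N_{iK}$ for all $i$, so $N_\ell\ge e^{\beta'(\ell-K)}$ for all $\ell$. As $\delta$ is arbitrary, $\gamma'\ge\beta'$, a contradiction.

To finish, fix $\gamma'<\beta<\beta_1<\gamma$. The events
$$E_\ell=\{N_\ell\le e^{\beta\ell}\},\qquad E_\ell^+=\{N_\ell\le e^{\beta_1\ell}\}$$
both have probability $t+o(1)$. If $\beta\ell/\beta_1\le k\le\ell$, then $E_k^+$ contains both $E_k$ and $E_\ell$. Hence $\Pr(E_k\triangle E_\ell)=o(1)$.

Fix $\sigma\in(0,1)$ with $d^\sigma\le e^{\beta_1-\beta}$, and let $j=\lfloor\sigma\ell\rfloor$. A bounded number of these comparisons gives $\Pr(E_j\triangle E_\ell)=o(1)$.

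View $F_\ell$ as $F_j$ with copies of $F_{\ell-j}$ at its leaves, and define $Z$ as in (1) with $z=e^{\beta\ell}$. Then $E_\ell\subseteq\{Z=1\}\subseteq E_\ell^+$. So $Z$ equals the indicator of $E_j$ with probability $1-o(1)$. But $E_j$ depends only on $F_j$. If $Z'$ is obtained by resampling all the copies of $F_{\ell-j}$, it follows that $\Pr(Z\ne Z')=o(1)$.

On the other hand, the leaf bits have a mean $p$ with $f^{(j)}(p)=t+o(1)$. Iteration moves points away from $t$, so all of $p,f(p),\dots,f^{(j)}(p)$ are within $o(1)$ of $t$. The original and resampled bits at a leaf differ with probability $2p(1-p)$. Applying Lemma 2.2 level by level shows that $\Pr(Z\ne Z')$ is bounded away from zero. This is the contradiction. ∎

A typical tree therefore converges doubly exponentially, even when $a>0$.

**Corollary 2.4.** *With probability $1-o(1)$ as $\ell\to\infty$, the tree $F_\ell$ has the following property. If its leaves are independently on with probability $u/e$, then its root is on with probability at most $\exp(-e^{\gamma\ell/2})$.*

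**Proof.** The root is on with probability at most $e^{-N_\ell}\sum_Mu^{|M|}$. By (2), the sum exceeds $1$ with probability at most $\rho^\ell$. Now apply Lemma 2.3. ∎

## 3 Exact computation by finite iterative constructions

Throughout this section, $m$, $L$ and $\alpha$ are as in Theorem 1.3. We use three standard facts.

- **Hoeffding.** An average of $m$ independent $[0,1]$-valued variables deviates from its mean by more than $\zeta$ with probability at most $2e^{-2m\zeta^2}$.
- **McDiarmid (1989).** Suppose a function of $r$ independent variables changes by at most $1$ when one variable changes. Then it deviates from its mean by more than $\zeta r$ with probability at most $2e^{-2r\zeta^2}$.
- **Sauer (1972), Shelah (1972).** A family of more than $\sum_{i<k}\binom ri$ vectors in $\{0,1\}^r$ realizes all $2^k$ patterns on some $k$ coordinates.

Let $X_\ell(x)$ be the fraction of level $\ell$ that fires on $x$. Let $D_\ell(x,y)$ be the fraction taking different values on $x$ and $y$. Put
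$$\zeta=\sqrt{n/m}\le\frac{\lambda-1}{8n}.$$
Let $\mathcal E$ be the event that, for all $x,y$ and $1\le\ell\le L$, both fractions are within $\zeta$ of their conditional expectations given the lower levels. Hoeffding's inequality gives $\Pr(\mathcal E)\ge1-4L\,4^ne^{-2n}=1-o(1)$.

### 3.1 Above the critical depth

We take a union bound over certificates inside the circuit, together with inputs. This keeps rare defects near the output from being counted $2^n$ times.

**Lemma 3.1.** *If $\alpha>1/\ln\lambda+1/\gamma$, then with high probability the output fires on no negative input.*

**Proof.** Choose $\mu\in(\frac{1+\lambda}2,\lambda)$ and $\beta\in(0,\gamma)$ with $\alpha>1/\ln\mu+1/\beta$. Fix $\delta>0$ with $2\sqrt\delta\le u$. By Lemma 2.3, there is a $K$ with $P_K(2e^{\beta K})\le\delta/2$. Put $H=K\lceil \ln n/(\beta K)\rceil$.

*Step 1: few items fire near the top.* Let $y_0=t-1/(2n)$ and $y_{\ell+1}=f(y_\ell)+\zeta$. On $\mathcal E$ we have $X_\ell(x)\le y_\ell$ for all negative $x$.

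Choose a small $\varepsilon>0$ with $f'\ge\mu$ on $[t-\varepsilon,t]$. While $y_\ell$ is in this interval, the quantity $t-y_\ell-\zeta/(\mu-1)$ grows by a factor of at least $\mu$ per level. It starts at $1/(4n)$ or more. So $y_\ell<t-\varepsilon$ after $\ln n/\ln\mu+O(1)$ levels.

After $O(1)$ further levels, $y_\ell\le u/e$, and it stays there. Thus on $\mathcal E$, for large $n$,
$$f(X_{\ell-1}(x))\le u/e\qquad\text{for all negative }x\text{ and }L-H\le\ell\le L.\tag{5}$$

*Step 2: counting witnesses.* A *witness of length $i$* is built as follows. Start with $S_0=\{\text{output}\}$. For each $k<i$, choose a minterm of the tree of each item in $S_k$. Let $S_{k+1}$ be the set of items to which the chosen leaves are wired.

Call the witness *small* if $|S_k|<n$ for all $k<i$. Witnesses of length $i$ depend only on the trees and wires of items above level $L-i$. We claim that for $i\le H$,
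$$\mathsf E\sum_{\text{small witnesses of length }i}u^{|S_i|}\le\rho^iu.\tag{6}$$

Consider a small witness with $|S_i|<n$, and fix trees and minterms for the items of $S_i$. Expose the at most $dn$ chosen wires one at a time. A wire contributes a factor $u$ to $u^{|S_{i+1}|}$ if it hits a new item, and a factor $1$ otherwise. Its conditional expected factor is at most $u+dn/m$.

Sum over the minterms and average over the trees. For large $n$, the extensions of this witness contribute at most
$$G(u+dn/m)^{|S_i|}\le(\rho u)^{|S_i|}\le\rho u^{|S_i|}.$$
This proves (6) by induction.

*Step 3: every witness grows.* Take a small witness of length $i<H$, with $K\mid i$ and $|S_i|<n$. Expose the $K$-level cones under the items of $S_i$ in order. Call an item *bad* if a wire in its cone hits an item already hit during this exposure, or if its cone is a tree with a minterm of size at most $2e^{\beta K}$.

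Given the previous cones, an item is bad with probability at most $\delta/2+O(n/m)\le\delta$. So at least half of $S_i$ is bad with probability at most
$$(2\sqrt\delta)^{|S_i|}\le\frac{2\sqrt\delta}{u}\,u^{|S_i|}.$$
By (6), except with probability $2\sqrt\delta/(1-\rho)$, this happens for no such witness.

Items that are not bad have disjoint cones, each a tree. Hence every continuation of such a witness satisfies $|S_{i+K}|\ge e^{\beta K}|S_i|$. Since $e^{\beta H}\ge n$, every witness of length $H$ has $|S_i|\ge n$ for some $i\le H$.

*Step 4: no large witness fires.* Suppose the output fires on a negative $x$. Then some witness of length $H$ consists of items that all fire on $x$. Outside the exceptional event of Step 3, we can truncate it to a small witness with $|S_i|\ge n$.

Given the levels below them, the items of $S_i$ fire independently, each with probability $f(X_{L-i-1}(x))$. By (6), the probability that (5) holds and such an input and witness exist is at most
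$$2^n\sum_{i\le H}e^{-n}\rho^i=o(1).$$
The total failure probability is at most $2\sqrt\delta/(1-\rho)+o(1)$, and $\delta$ is arbitrary. ∎

### 3.2 Below the critical depth

We must now exhibit an error. The first tool shows that a suitable input can bias a whole set of random items.

**Lemma 3.2.** *For every $\delta\in(0,1)$ there is $\eta_0>0$ with the following property. Let $g_1,g_2,\dots$ be independent, identically distributed functions from a finite set $\mathcal X$ to $\{0,1\}$. Suppose that $|\mathcal X|\ge e^{\delta r}$, that $\mathsf Eg_1(x)\ge p$ for all $x$, and that $\Pr(g_1(x)\ne g_1(y))\ge\delta$ for all $x\ne y$. Then*
$$\max_{x\in\mathcal X}\sum_{i\le r}g_i(x)\ge(p+\eta_0)r$$
*with probability $1-o(1)$ as $r\to\infty$, uniformly in $p$, $\mathcal X$ and the distribution.*

**Proof.** Shrink $\mathcal X$ to $\lceil e^{\delta r/2}\rceil$ points. Write $Y_k=\max_x\sum_{i\le k}g_i(x)$.

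The vectors $(g_i(x))_{i\le2r}$ are all distinct except with probability $|\mathcal X|^2e^{-2\delta r}=o(1)$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$ at least half of them have weight at least $2pr-r^{2/3}$. By the Sauer–Shelah lemma, these heavy vectors realize all patterns on a set $J$ with $|J|\ge8\eta_0r$, for some $\eta_0=\eta_0(\delta)>0$.

Choose $I\subseteq\{1,\dots,2r\}$ by independent fair coins. Put $\epsilon_i=1$ for $i\in I$ and $\epsilon_i=-1$ otherwise. Using only $I\cap J$, select a point $x$ whose vector is heavy and agrees on $J$ with the indicator of $I$. Averaging over $I$,
$$\mathsf E_I\sum_{i\in I}g_i(x)=\frac12\mathsf E_I\sum_{i\le2r}g_i(x)+\frac12\mathsf E_I\sum_{i\le2r}\epsilon_ig_i(x)\ge pr-r^{2/3}+\frac{|J|}4 .$$
Here each $i\in J$ contributes $\frac12$ to the expectation of the last sum, and every other $i$ contributes $0$.

Since $I$ is independent of the functions, $\mathsf EY_{|I|}\ge(p+2\eta_0-o(1))r$. Also $|Y_k-Y_r|\le|k-r|$ and $\mathsf E\big||I|-r\big|\le\sqrt r$, so the same bound holds for $\mathsf EY_r$. McDiarmid's inequality completes the proof. ∎

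**Lemma 3.3.** *If $\alpha<1/\ln\lambda+1/\gamma$, then with high probability the output fires on some negative input.*

**Proof.** Write $L=\ell_0+H$, with $\ell_0\sim\alpha_0\ln n$ and $H\sim\alpha_1\ln n$, where $0<\alpha_0\ln\lambda<1$ and $0<\alpha_1\gamma<1$. Choose $\beta>\gamma$ and $\sigma<1$ with $\alpha_1\beta<\sigma$. Put $r=\lfloor n^\sigma\rfloor$.

We will find $r$ items on level $\ell_0$ such that a small bias among them makes the output fire.

*Step 1: any $r$ items on level $\ell_0$ can be biased.* For small fixed $\delta>0$, greedy selection gives a set $\mathcal X$ of at least $e^{\delta n}$ inputs of weight $\lfloor tn-\frac12\rfloor$, at pairwise distance at least $\delta n$. Condition on the levels below $\ell_0$, and assume that they satisfy the inequalities defining $\mathcal E$.

Choose $\mu>\lambda$ with $\alpha_0\ln\mu<1$. Since $f'\le\mu$ near $t$, induction gives
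$$|X_\ell(x)-t|=O(\mu^\ell/n)=o(1)\qquad(x\in\mathcal X,\ \ell<\ell_0).$$
A second induction, using Lemma 2.2, gives $D_\ell(x,y)\ge\delta$ for distinct $x,y\in\mathcal X$ and $\ell<\ell_0$. Indeed, $(1+\eta)\delta-\zeta\ge\delta$ for large $n$.

So the items on level $\ell_0$ satisfy the hypotheses of Lemma 3.2 with $p=t-o(1)$. Let $S$ be any set of $r$ of them, chosen independently of the levels up to $\ell_0$. Let $x_S$ be the first input in $\mathcal X$ that maximizes the number of firing items in $S$. With high probability this number is at least $(t+2\eta_1)r$, where $\eta_1=\eta_0/3$.

The choice of $x_S$ is symmetric in the items. Given its size, the firing subset of $S$ is therefore uniform. Thinning it gives the following statement.

> $(\ast)$ There is a random subset of $S$, containing each item independently with probability $t+\eta_1$, such that with high probability all its items fire on $x_S$. This also holds conditionally on the trees and wires of all items above level $\ell_0$.

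*Step 2: reliable items.* Let $u^*$ be the constant $u$ belonging to $C^*$. Fix $j$ with $f^{(j)}(t+\eta_1)\ge1-u^*/e$. Put
$$\ell_1=\ell_0+j,\qquad \ell_2=\ell_1+\lceil\sqrt{\ln n}\,\rceil .$$
Call an item on level $\ell_2$ *reliable* if two conditions hold. Its cone down to level $\ell_1$ is a tree. And this tree is off with probability at most $n^{-2}$ when its leaves are independently on with probability $1-u^*/e$.

The cone has $n^{o(1)}$ wires, so it can be coupled with $F_{\ell_2-\ell_1}$ up to an error $o(1)$. By Corollary 2.4 for $C^*$, each item is reliable with probability $1-o(1)$. By Markov's inequality, with high probability a $1-o(1)$ fraction of level $\ell_2$ is reliable.

*Step 3: few reliable items force the output.* Call an item on or above level $\ell_2$ *supported* if it fires when exactly the reliable items of level $\ell_2$ are on. For a supported item $v$, let $w(v)$ be the least number of reliable items that suffice to make it fire. Put $w(v)=0$ otherwise.

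Choose $K$ with $\mathsf EN_K<e^{\beta K}$. Take any $\varepsilon\in(0,1-t)$ small enough that $\mathsf EN_K+2d^{2K}\varepsilon\le e^{\beta K}$. Let $\mathcal S$ be the event that at least a $1-\varepsilon$ fraction of every level from $\ell_2$ to $L$ is supported. Since $f(1-\varepsilon)>1-\varepsilon$, Hoeffding's inequality gives $\Pr(\mathcal S)=1-o(1)$.

Let $W_i$ be the average of $w$ on level $\ell_2+iK$, so $W_0\le1$. Consider an item $v$ that is $K$ levels higher. The bottom wires of its $K$-level cone lead to independent uniform items $v_1,v_2,\dots$, at most $d^K$ in number. Always $w(v)\le\sum_kw(v_k)$.

Except with probability $O(1/m)$, no two wires meet at an intermediate level, and the cone can be coupled with $F_K$. If $M$ is a smallest minterm of this tree, then
$$w(v)\le\sum_{k\in M}w(v_k)+\sum_kw(v_k)\,\mathbf 1\{v_{k'}\text{ is unsupported for some }k'\ne k\}.$$
So, whenever at most an $\varepsilon$ fraction of level $\ell_2+iK$ is unsupported, the conditional expectation of $W_{i+1}$ is at most
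$$\big(\mathsf EN_K+d^{2K}\varepsilon+O(1/m)\big)W_i\le e^{\beta K}W_i .$$
Iterating gives $\mathsf E[w(\text{output})\mathbf 1_{\mathcal S}]\le d^Ke^{\beta H}=o(r/d^{\ell_2-\ell_0})$.

The output is supported with probability at least $1-\varepsilon-o(1)$, and $\varepsilon$ is arbitrary. Hence, with high probability, some set $Q$ of at most $r/d^{\ell_2-\ell_0}$ reliable items forces the output to fire. We choose $Q$ using only the trees and wires of items above level $\ell_1$.

*Step 4: making $Q$ fire.* Let $Q_1$ be the set of items on level $\ell_1$ in the cones of $Q$. Up to total variation error $O(r^2/m)=o(1)$, the $j$-level cones under $Q_1$ are disjoint independent copies of $F_j$. They have at most $r$ leaves in total. Extend these leaves to a set $S$ of $r$ items, and apply $(\ast)$.

Outside an event of probability $o(1)$, the items of $Q_1$ that fire on $x_S$ include a random subset of the following kind. Conditionally on everything above level $\ell_1$, it contains each item independently with probability $f^{(j)}(t+\eta_1)\ge1-u^*/e$.

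By reliability, this subset makes all of $Q$ fire, except with probability $|Q|n^{-2}=o(1)$. The output then fires on the negative input $x_S$. ∎

**Proof of Theorem 1.3.** Lemma 2.1, applied to $C$ and $C^*$, shows that $\kappa(C)<\infty$. If $\alpha>\kappa(C)$, apply Lemma 3.1 to both constructions. If $\alpha<\kappa(C)$, apply Lemma 3.3 to the one with the smaller minterm exponent. ∎

**Corollary 3.4.** *If $m\ge64n^3/(\lambda-1)^2$ is polynomial in $n$, then with high probability every item on some level $O(\log n)$ is exact. So is every item on all later levels.*

**Proof.** Let $V_\ell$ be the fraction of level $\ell$ that fires on some negative input. If an item has this defect, then its tree is on when exactly its defective leaves are on. So the conditional expectation of $V_{\ell+1}$ is at most $f(V_\ell)$, which is at most $\rho V_\ell$ when $V_\ell\le u$.

By Lemma 3.1, $\mathsf EV_L=o(1)$ for some $L=O(\log n)$. By Hoeffding's inequality, with high probability $V_\ell\le u$ throughout the next $\lceil2\ln m/\ln(1/\rho)\rceil$ levels. On this event, the expected number of defective items on the last of these levels is at most $1/m$.

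The same argument applies to $C^*$. Finally, an AND/OR tree of exact items is exact. ∎

## 4 Thresholds near the boundary

Lemma 2.1 bounds $\gamma$ from below. For upper bounds, we estimate how long the smallest minterm takes to double.

**Lemma 4.1.** *Let $0<q\le1$ and let $\tau\ge1$ be an integer. Suppose that $P_\ell(z)\ge q$ implies $P_{\ell+\tau}(2z)\ge q$, for all $\ell$ and $z$. Then $\gamma\le(\ln2)/\tau$.*

**Proof.** We have $P_{i\tau}(2^i)\ge q$ for all $i$. Apply Lemma 2.3. ∎

### 4.1 Three leaves

**Proof of Theorem 1.4.** For $R_t$ we have $f(p)=p+p(1-p)(p-t)$. Hence
$$a=1-t,\qquad f'(1)=t,\qquad\lambda=1+t(1-t),$$
and $R_t$ is a $t$-construction. Its complement is $R_{1-t}$. Listing the two-leaf minterms, we may take $b=1+t$.

For $t=\frac12$, condition (4) holds with $\theta=3$ and $c=\frac58$. Therefore
$$\kappa(R_{1/2})\le\frac1{\ln(5/4)}+\frac3{\ln(8/5)}<11 .$$

Now let $t\to0$. For the complement, (4) holds with $\theta=2$ and $c=\frac23$, so $\gamma(R_t^*)$ is bounded away from zero. Also $1/\ln\lambda\sim1/t$. It remains to show that $\gamma(R_t)\sim t/\log_4(1/t)$.

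For the lower bound, put $\omega=\ln(1/t)$ and $c=1-t+t/\omega$. Let $\theta$ be the least integer with $\binom{2\theta}\theta\ge4\omega/t$. Then (4) holds and $\theta\sim\log_4(1/t)$. Lemma 2.1 gives $\gamma\ge(1-o(1))t/\log_4(1/t)$.

For the upper bound, consider only the case where the top tree is $(x_1\wedge x_2)\vee x_3$. This gives
$$P_{\ell+1}(z)\ge(1-t)P_\ell(z),$$
$$P_{\ell+1}(2z)\ge(1-t)\Big[1-\big(1-P_\ell(2z)\big)\big(1-P_\ell(z)^2\big)\Big].$$
If $P_\ell(2z)\ge\frac12$ and $P_\ell(z)^2\ge2t$, the second bound is at least $(1-t)(\frac12+t)\ge\frac12$.

Start from $P_\ell(z)\ge\frac12$. By the first bound, $P_{\ell+i}(z)^2\ge2t$ as long as $(1-t)^{2i}\ge8t$. So Lemma 4.1 applies with $q=\frac12$ and $\tau\sim\ln(1/t)/(2t)$. It gives $\gamma\le(1+o(1))t/\log_4(1/t)$. ∎

### 4.2 The optimal trade-off

**Proof of Theorem 1.5.** By complementation, assume $s=t$. Put $\varepsilon=d^2t\le1$.

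*Lower bound.* Let $B$ be the expected number of two-leaf minterms. We show that a small $B$ forces $\lambda$ to be near $1$, while a large $B$ forces $\gamma$ to be small.

Suppose first that $B\le4d^{3/2}$. A pivotal leaf is a minterm by itself, or has an on partner in a two-leaf minterm, or there are at least two other on leaves. Hence
$$\lambda\le a+2Bt+\tfrac12d^3t^2\le1+9\varepsilon/\sqrt d .$$
Thus $\kappa\ge\sqrt d/(9\varepsilon)\ge\ln d/(9\varepsilon)$.

Now suppose that $B>4d^{3/2}$. From $t=f(t)\le at+d^2t^2/2$ we get $a\ge1-\varepsilon/2$. Put $q=\varepsilon/(4d)$. Then
$$(1-q)^d\ge\tfrac34,\qquad a(1-q)^d\ge1-\tfrac34\varepsilon\ge e^{-2\varepsilon}.$$

Assume that $P_\ell(z)\ge p$ and $P_\ell(2z)\ge q$, where $p\le q$. Couple the leaves of the top tree with independent uniform variables $U_i$, so that $U_i\le p$ implies $N^{(i)}\le z$, and $U_i\le q$ implies $N^{(i)}\le2z$. Consider the disjoint events that $\{i:U_i\le q\}$ is exactly a given minterm of size one or two. They give
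$$P_{\ell+1}(z)\ge ap(1-q)^d\ge e^{-2\varepsilon}p,$$
$$P_{\ell+1}(2z)\ge(aq+Bp^2)(1-q)^d\ge q+\tfrac34(Bp^2-\varepsilon q).$$

Start from $P_\ell(z)\ge q$, and use $p=qe^{-2\varepsilon i}$ at step $i$. The condition $Bp^2\ge\varepsilon q$ is equivalent to $e^{4\varepsilon i}\le B/(4d)$. It therefore holds for all $i\le\ln d/(8\varepsilon)$. Lemma 4.1 applies with $\tau=\lfloor\ln d/(8\varepsilon)\rfloor+1$, and gives
$$\kappa\ge\frac1\gamma\ge\frac{\ln d}{8\varepsilon\ln2}\ge\frac{\ln d}{9\varepsilon}.$$

*Upper bound.* Let $k=\lfloor(d-1)/2\rfloor\ge d/4$. As in Papadimitriou et al., let $A_k$ be the AND of two ORs with $k$ leaves each. Put
$$\varphi(p)=1-(1-p)^k,\qquad\psi(p)=\varphi(p)^2/p,\qquad\psi_0=\psi(t).$$
We have $t<1/(4k^2)$ and $kp(1-p)^{k-1}\le\varphi(p)\le kp$. These imply $\varepsilon/19\le\psi_0<\frac14$.

Let $C$ be the following distribution.

| Tree | Probability |
|---|---|
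| $x_0\vee A_k$ | $1/2$ |
| $x_1\wedge x_2$ | $(1+\psi_0)/4$ |
| $x_1\vee x_2$ | $(1-\psi_0)/4$ |

Its polynomial satisfies
$$f(p)-p=\tfrac12p(1-p)\big(\psi(p)-\psi_0\big).$$
To see that $C$ is a $t$-construction, note that
$$\frac{p\psi'(p)}{\psi(p)}\ge2(1-p)^{k-1}-1\ge1-2(k-1)p.\tag{7}$$
So $\psi$ is strictly increasing on $(0,\frac1{2k}]$, which contains $t$. On $[\frac1{2k},\frac12]$ we have $\psi\ge2(1-e^{-1/2})^2>\frac14$. On $[\frac12,1]$ we have $\psi(p)\ge p$. Thus $f(p)-p$ has the required signs. Moreover,
$$a=1-\frac{\psi_0}2\ge\frac78,\qquad f'(1)=\frac{1+\psi_0}2\le\frac58,\qquad\lambda-1=\frac{t(1-t)\psi'(t)}2\ge\frac{\psi_0}3,$$
where the last inequality uses (7) and $t\le\frac19$.

Take $b=d^2/2$ and $\theta=\lceil\log_2(4d^2)\rceil$, so that $b/\binom{2\theta}\theta\le\frac18$. For the complement, (4) holds with $c=\frac78$.

For $C$ itself, $h(p)=ap-\nu p^2$ with $\nu=(1-\psi_0)/4\ge\frac3{16}$. Hence
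$$b\Big/\binom{2\theta}\theta\le\nu a^2.\tag{8}$$
This gives (3) with $c=a$. Indeed, for $U\le1$ the term $-\nu U^2$ absorbs the contribution of the pairs. For $1\le U\le1/a$, the left side of (3) is at most $a-\nu+\nu\le aU$.

Both minterm exponents are therefore at least $\psi_0/(2\theta)$. It follows that $\kappa=O(\theta/\psi_0)=O(\ln d/\varepsilon)$. ∎

The two-leaf gates nearly cancel in $f$, but they supply the term $-\nu p^2$ in $h$. The next example isolates this effect.

**Example 4.2.** Let $C_1$ use $R_t$ with probability $\frac12$, and a single leaf otherwise. Let $C_2$ use $R_t$ with probability $\frac12$, and $x_1\wedge x_2$ and $x_1\vee x_2$ with probability $\frac14$ each. Both have
$$f(p)=p+\tfrac12p(1-p)(p-t).$$
At infinite width they have the same error probability on every input at every depth.

Let $t\to0$. The doubling argument of Section 4.1 applies to $C_1$ with the same $\tau$, so $\kappa(C_1)=\Omega(t^{-1}\log(1/t))$.

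For $C_2$ we have $a=1-t/2$, $h(p)=ap-p^2/4$ and $b=1$. Thus (8) holds with $\theta=3$ and $\nu=\frac14$, and $\gamma(C_2)\ge t/6$. Its complement satisfies (4) with $b=\frac54$, $\theta=3$ and $c=\frac34$. Hence $\kappa(C_2)=O(1/t)$, and the ratio of the two critical depths is unbounded.

**Remark 4.3.** For small $t$, the quadratically convergent construction of Papadimitriou et al. mixes $A_k$ and $A_{k+1}$, with $k\sim t^{-1/2}$. Every minterm of these trees and of their complements has at least two leaves, so both exponents are at least $\ln2$. By (7), $\lambda\ge2(1-t)^k=2-o(1)$. Thus $\kappa\le2/\ln2+o(1)$.

## 5 Learning

The LearnThreshold algorithm of Papadimitriou et al. receives one example $X\in\{0,1\}^n$. Each new item inspects a random coordinate of $X$. It uses $(x_1\vee x_2)\wedge x_3$ if that coordinate is $1$, and $(x_1\wedge x_2)\vee x_3$ otherwise. Their guarantee concerns one test input at a time. Our results give a guarantee for all test inputs together, with the algorithm unchanged.

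**Corollary 5.1.** *Fix a rational $t\in(0,1)$, and let $|X|=tn$. Run LearnThreshold with width $\lceil64n^3/(t(1-t))^2\rceil$ for a sufficiently large multiple of $\log n$ levels. With high probability, every item on the last level accepts all inputs heavier than $X$ and rejects all inputs lighter than $X$.*

**Proof.** The algorithm generates the construction $R_t$. Apply Corollary 3.4. ∎

## 6 Discussion

Correctness on all inputs is governed by two rates: how quickly the firing fraction leaves the threshold, and how quickly the smallest certificates grow. The average rate of convergence at $0$ and $1$ does not determine the second. Several questions remain.

1. How wide is the transition in Theorem 1.3? We locate it within $o(\log n)$ levels. Is the window of constant width?

2. What is $\gamma(R_{1/2})$? We have bounds and asymptotics for minterm exponents, but no general closed form.

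3. What happens when $f'(0)=1$ or $f'(1)=1$? Convergence is then slower than linear, and the count (2) is unavailable. Does the formula for $\kappa$ still hold?

4. How does the optimal depth constant fall from order $\log(1/s)$ to order $1$ as $d$ increases from $s^{-1/2}$ to about $2s^{-1/2}$?

5. When do the exponential constructions of Papadimitriou et al., which have no levels, become exact?
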